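\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\def\Re{\mathop{\rm Re}\nolimits}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\trn}{^{\scriptscriptstyle {\rm T}}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{A short proof of decentralized adaptive synchronization for weakly
coupled Lurie systems, with a corrected coupling bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The theorem of Fradkov and Junussov on adaptive leader-follower
synchronization of nonidentical Lurie systems is corrected and given a short
self-contained proof. The leader has a strictly positive real linear part, a
monotone nonlinearity and a bounded input. The followers satisfy matching
conditions and are weakly coupled by Lipschitz functions vanishing at zero. The
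proof integrates the energy inequality of each node and then looks at the node
with the largest accumulated error. The resulting coupling bound does not
depend on the number of nodes and contains the bound that the original argument
yields. Examples show that the bound printed in the original statement is
false in general, and that the two hypotheses left implicit there are needed.
\end{abstract}

\section{Introduction}

In decentralized adaptive control each node of a network tunes its own
controller without measuring the other nodes \cite{Ioannou,GavelSiljak,FMN99}.
For synchronization of Lurie systems with a leader by output feedback, such
controllers were studied by Dzhunusov and Fradkov \cite{DF09} and, for
nonidentical nodes, by Fradkov and Junussov \cite{FJ09}; see also the journal
paper \cite{FJ13}. Disturbances and delays were treated in \cite{FGS11,SFF15},
in the latter by the passification lemma and Lyapunov--Krasovskii functionals.

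Our subject is the main result of \cite{FJ09}, its Theorem~2. (All comments on
its wording refer to the arXiv text.) Its proof quotes two results. The
Yakubovich--Kalman lemma provides a quadratic storage function for the leader,
with decay rate $\rho$ and condition number $\lambda_*$. A general theorem on
decentralized speed-gradient algorithms \cite{Fradkov90,FMN99} then treats the
network of $d$ nodes, once a $d\times d$ comparison matrix has been
constructed and shown to be Hurwitz.

In this paper the speed-gradient theorem and the comparison matrix are replaced
by one scalar inequality for the largest of the integrated squared errors. No
Lyapunov function for the whole network is formed. We also prove the required
case of the Yakubovich--Kalman lemma, so neither auxiliary result of
\cite{FJ09} is assumed.

The statement in \cite{FJ09} cannot be proved literally, because it is false.
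It admits couplings of weighted in-degree below $\rho_*/(4d\lambda_*)$, where
$\rho_*$ is the stability degree of the leader's matrix, whereas its argument
supports $\rho/(4d\lambda_*)$. That argument also tacitly needs the
interconnections to vanish at zero and the leader's input to be bounded. With
these two conventions and the other hypotheses of \cite{FJ09} (frequency
conditions, matching, monotonicity, Lipschitz couplings), we prove all the
conclusions for in-degrees below
$$
\rho/(4\sqrt{\lambda_*}).
$$
This covers the printed bound whenever $\rho\ge\rho_*/(d\sqrt{\lambda_*})$.
Section~\ref{sec_ex} shows that each of the three corrections is needed and
that the constant $4$ cannot be lowered.

The tools are classical. The energy of a node is the usual one in model
reference adaptive control \cite{Parks}, and the use of matching and
monotonicity follows \cite{FJ09}. Comparing truncated $L_2$ norms is the
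small-gain method \cite{Vidyasagar}; see \cite{Tyukin} for $L_2$ estimates in
decentralized adaptation. The final limit is taken by Tao's substitute for
Barbalat's lemma \cite{Tao}.

\section{Auxiliary result. Yakubovich--Kalman lemma}

The following classical lemma serves only to establish the existence claim of
the theorem. Its proof adapts the separation and rank-one decomposition method
of Rantzer \cite{Rantzer} to a scalar input; see also \cite{BV03} and
\cite[Remark~8]{VMR26}. Controllability is not required.

\begin{lemma}\label{lem_YK}
Let $A$ be a real Hurwitz $n\times n$ matrix, $b,c\in\mathbb{R}^n$, $b\ne0$,
and $W(s)=c\trn(sI-A)^{-1}b$. Suppose that
$$
\Re W(\ii\omega)>0\quad(\omega\in\mathbb{R}),\qquad
\lim_{\omega\to\infty}\omega^2\Re W(\ii\omega)>0 .
$$
Then $HA+A\trn H<0$ and $Hb=c$ for some $H=H\trn>0$.
\end{lemma}

{\em Proof.} Since $W(s)=c\trn b/s+c\trn Ab/s^2+O(s^{-3})$, the limit
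condition means $c\trn Ab<0$. For $Q=Q\trn>0$ the matrix
$H_Q=\int_0^\infty e^{A\trn t}Qe^{At}\,dt$ is positive definite and satisfies
$H_QA+A\trn H_Q=-Q$. The vectors $H_Qb$ form a convex cone. Suppose that $c$
is not in it. Then some $v\neq0$ separates them:
\begin{equation}\label{sep}
v\trn c\le0\le v\trn H_Qb\qquad\text{for all }Q>0 .
\end{equation}
Put $X=\int_0^\infty e^{At}(bv\trn+vb\trn)e^{A\trn t}\,dt$. Then
$AX+XA\trn+bv\trn+vb\trn=0$. Also $\tr(QX)=2v\trn H_Qb\ge0$ for all $Q>0$, so
$X\ge0$.

Let $\kappa\ge0$ be the largest number for which $Y=X-\kappa bb\trn\ge0$.
With $w=v+\kappa Ab$ we have
\begin{equation}\label{Yeq}
AY+YA\trn+bw\trn+wb\trn=0 .
\end{equation}
The vector $b$ is not in the range of $Y$, since otherwise $\kappa$ could be
increased. Hence there is $p$ with $Yp=0$ and $b\trn p=1$. Multiplying
\eqref{Yeq} by $p\trn$ on the left and $p$ on the right gives $w\trn p=0$.
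Multiplying only on the right then gives $w=Yk$, where $k=-A\trn p$. So
\eqref{Yeq} reads $FY+YF\trn=0$ with $F=A+bk\trn$.

Write $Y=RR\trn$, where the real matrix $R$ has a left inverse $R^+$, and put
$S=R^+FR$. (If $Y=0$, the sums below are empty.) Multiplying $FY+YF\trn=0$ by
$(R^+)\trn$ on the right gives $FR=-RS\trn$, whence $S=-S\trn$ and $FR=RS$.
Take an orthonormal basis of complex eigenvectors of $S$, say
$Ss_j=\ii\omega_js_j$ with $\omega_j$ real, and let $q_j=Rs_j$. Then
$Y=\sum_jq_jq_j^*$ and $Fq_j=\ii\omega_jq_j$, that is,
$q_j=(k\trn q_j)(\ii\omega_jI-A)^{-1}b$. Therefore
$$
v=Yk-\kappa Ab=\sum_j|k\trn q_j|^2(\ii\omega_jI-A)^{-1}b-\kappa Ab .
$$
As $v\ne0$, at least one of the coefficients $|k\trn q_j|^2$, $\kappa$ is
positive. Thus
$$
c\trn v=\sum_j|k\trn q_j|^2\Re W(\ii\omega_j)-\kappa\,c\trn Ab>0,
$$
contrary to \eqref{sep}. \hfill$\square$

\section{Main result}
\subsection{Problem statement. Adaptive controller structure}

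We keep the model, the controller and the notation of \cite{FJ09}. The leader
and the followers $i=1,\ldots,d$ obey
\begin{align}
\dot{\bar x}&=A_L\bar x+B_L(\bar u+\psi_0(\bar y)),& \bar y&=C\trn\bar x,
\label{leader}\\
\dot x_i&=A_ix_i+B_iu_i+B_L\psi_0(y_i)
 +\sum_{j=1}^d\alpha_{ij}\varphi_{ij}(x_i-x_j),& y_i&=C\trn x_i .
\label{nodes}
\end{align}
States lie in $\mathbb{R}^n$ and outputs in $\mathbb{R}^l$. The inputs
$\bar u(t),u_i$, the weights $\alpha_{ij}$ and the values of $\psi_0$ are
scalars, and $\varphi_{ii}\equiv0$. The data $A_i,B_i,\varphi_{ij}$ may depend
on an unknown parameter $\xi\in\Xi$. The goal is
\begin{equation}\label{goal}
\lim_{t\to\infty}(x_i(t)-\bar x(t))=0,\qquad i=1,\ldots,d .
\end{equation}
Given $g\in\mathbb{R}^l$ and matrices $\Gamma_i=\Gamma_i\trn>0$ of order
$l+1$, node $i$ uses the controller
\begin{equation}\label{contr}
u_i=\tau_i\trn\sigma_i,\qquad
\dot\tau_i=-g\trn(y_i-\bar y)\,\Gamma_i\sigma_i,\qquad
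\sigma_i=\col(y_i,\bar u).
\end{equation}
Solutions are locally absolutely continuous functions that satisfy the
equations almost everywhere, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Synchronization conditions}

\begin{definition}[\cite{FJ09}]
{\em The function $\psi_0$ is $g$-monotonically decreasing if
$g\trn(y-y')\,(\psi_0(y)-\psi_0(y'))\le0$ for all $y,y'\in\mathbb{R}^l$.}
\end{definition}

Three assumptions are used. The first two are stated in \cite{FJ09}, and the
third is implicit there (see Remark~2).

A1) Each $\varphi_{ij}$ is globally Lipschitz with constant $L_{ij}>0$.

A2) There are $\nu_i\in\mathbb{R}^l$ and $\theta_i>0$, possibly depending on
$\xi$, such that $A_L=A_i+B_i\nu_i\trn C\trn$ and $B_L=\theta_iB_i$.

A3) $\varphi_{ij}(0)=0$ for all $i,j$, and $\bar u$ is measurable and bounded
on $[0,\infty)$.

Let $\chi(s)=C\trn(sI-A_L)^{-1}B_L$.

\begin{theorem}\label{main}
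{\em Suppose that $A_L$ is Hurwitz, $B_L\ne0$, and
\begin{equation}\label{freq}
\Re g\trn\chi(\ii\omega)>0\quad(\omega\in\mathbb{R}),\qquad
\lim_{\omega\to\infty}\omega^2\Re g\trn\chi(\ii\omega)>0 .
\end{equation}
Then there are $H=H\trn>0$ and $\rho>0$ with
\begin{equation}\label{LMI}
HA_L+A_L\trn H<-\rho H,\qquad HB_L=Cg .
\end{equation}

Take any such pair and put $\lambda_*=\lambda_{\max}(H)/\lambda_{\min}(H)$.
Suppose further that A1--A3 hold for all $\xi\in\Xi$, that $\psi_0$ is
$g$-monotonically decreasing, and that
\begin{equation}\label{connect}
\sum_{j=1}^d|\alpha_{ij}|L_{ij}<\gamma=\frac{\rho}{4\sqrt{\lambda_*}},
\qquad i=1,\ldots,d .
\end{equation}
Then, for every $\xi\in\Xi$ and every solution of \eqref{leader},
\eqref{nodes}, \eqref{contr} on an interval $[0,T)$, $T\le\infty$, the
functions $\bar x,x_i,\tau_i$ are bounded. Every solution on $[0,\infty)$
achieves the goal \eqref{goal}.}
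\end{theorem}

In particular no solution escapes in finite time. For continuous $\psi_0$, the
usual continuation theorem therefore extends every solution to $[0,\infty)$.

\medskip
{\em Proof.} Lemma~\ref{lem_YK} with $(A,b,c)=(A_L,B_L,Cg)$ gives $H$, and
\eqref{LMI} then holds for small $\rho>0$. For the second part fix $\xi$ and a
solution, and write
\begin{gather*}
z_i=x_i-\bar x,\qquad e_i=\tau_i-\col(\nu_i,\theta_i),\qquad
|z|_H=(z\trn Hz)^{1/2},\\
a_{ij}=\sqrt{\lambda_*}\,|\alpha_{ij}|L_{ij},\qquad
a=\max_i\sum_ja_{ij}.
\end{gather*}
Condition \eqref{connect} says that $4a<\rho$. By A1 and A3,
$|\alpha_{ij}\varphi_{ij}(z)|_H\le a_{ij}|z|_H$.

{\em Step 1: one node.} Subtracting \eqref{leader} from \eqref{nodes} and using
A2, we get
\begin{equation}\label{err}
\dot z_i=A_Lz_i+B_L\bigl[\psi_0(y_i)-\psi_0(\bar y)
 +\theta_i^{-1}e_i\trn\sigma_i\bigr]
 +\sum_j\alpha_{ij}\varphi_{ij}(z_i-z_j).
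\end{equation}
Differentiate $V_i=|z_i|_H^2+\theta_i^{-1}e_i\trn\Gamma_i^{-1}e_i$. Since
$z_i\trn HB_L=g\trn(y_i-\bar y)$, the contribution of $\psi_0$ is nonpositive.
By \eqref{contr}, the term
$2\theta_i^{-1}g\trn(y_i-\bar y)\,e_i\trn\sigma_i$ cancels the derivative of
the second summand of $V_i$. Hence, by \eqref{LMI},
\begin{equation}\label{Vdot}
\dot V_i\le-\rho|z_i|_H^2
 +2\sum_ja_{ij}\bigl(|z_i|_H^2+|z_i|_H|z_j|_H\bigr).
\end{equation}

{\em Step 2: the worst node.} Let $V_0=\max_iV_i(0)$ and, for $t<T$,
$$
E(t)=\max_i\int_0^t|z_i|_H^2\,ds .
$$
By the Cauchy--Schwarz inequality $\int_0^t|z_i|_H|z_j|_H\,ds\le E(t)$ for all
$i,j$. So integration of \eqref{Vdot} gives
\begin{equation}\label{key}
V_i(t)+\rho\int_0^t|z_i|_H^2\,ds\le V_0+4aE(t),\qquad i=1,\ldots,d .
\end{equation}
For an index $i$ attaining $E(t)$ this implies $\rho E(t)\le V_0+4aE(t)$.
Solving for $E(t)$ and returning to \eqref{key}, we obtain
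\begin{equation}\label{bounds}
E(t)\le\frac{V_0}{\rho-4a},\qquad V_i(t)\le\frac{\rho V_0}{\rho-4a},
\qquad i=1,\ldots,d .
\end{equation}
Thus all $z_i$ and $\tau_i$ are bounded, and all $z_i$ are square integrable.

{\em Step 3: convergence.} By \eqref{LMI} and monotonicity,
$$
\frac{d}{dt}|\bar x|_H^2\le-\rho|\bar x|_H^2
 +2g\trn C\trn\bar x\,(\bar u+\psi_0(0)).
$$
As $\bar u$ is bounded, the right side is negative outside a fixed ball. Hence
$\bar x$, $x_i$ and $\sigma_i$ are bounded. The function $\psi_0$ is bounded
on bounded sets: $g\ne0$ by \eqref{freq}, and monotonicity gives
$\psi_0(rg)\le\psi_0(y)\le\psi_0(-rg)$ whenever $\|y\|<r\|g\|$. So $\dot z_i$
is bounded by \eqref{err}.

Let $T=\infty$. The derivative of $|z_i|_H^3$ is at most
$3|z_i|_H^2|\dot z_i|_H$ in absolute value, and so is integrable. Therefore
$|z_i|_H$ has a limit, which is zero because $z_i$ is square integrable.
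\hfill$\square$

\medskip
{\it Remark 1.} In \cite[Theorem~2]{FJ09} the place of $\gamma$ is taken by
$$
\gamma_0=\frac{\rho_*}{4d\lambda_*},\qquad
\rho_*=\min_k|\Re\lambda_k(A_L)| .
$$
The estimates there require in-degrees below $\rho/(4d\lambda_*)$, which is
our $\gamma$ divided by $d\sqrt{\lambda_*}$. The number $\rho_*$ enters only
through the assertion that $\rho$ in \eqref{LMI} may be taken as near to
$\rho_*$ as desired. Whenever that assertion is correct, Theorem~\ref{main}
gives the result with the printed bound as well. Indeed, for $d\ge2$ the
inequality $\rho\ge\rho_*/2$ already implies $\gamma\ge\gamma_0$, and for $d=1$
there is no coupling. In general the assertion fails, as
Section~\ref{sec_two} shows. The boundedness claim in \cite{FJ09} is printed
for $\theta_i(t)$. Since the $\theta_i$ are constants, we have read it as a
claim about $\tau_i(t)$.

{\it Remark 2.} The condition $\varphi_{ij}(0)=0$ is used in \cite{FJ09} when
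$\|\varphi_{ij}(z_i-z_j)\|$ is estimated by $L_{ij}\|z_i-z_j\|$. The error
equations are treated there as independent of time, although they contain
$\bar u(t)$. Boundedness of $\bar u$ is what makes this dependence harmless.
In our proof it is used only in Step~3.

{\it Remark 3.} Adding the inequalities \eqref{Vdot} over $i$ and splitting
the cross terms would bring in the column sums $\sum_ia_{ij}$, which can be of
order $da$. One would then have to accept a bound depending on $d$ or to look
for suitable weights. Taking the maximum after integration involves only row
sums, which are the quantities restricted by \eqref{connect}.

\section{Examples. Limits of the synchronization conditions}\label{sec_ex}
\subsection{Network of two nodes}\label{sec_two}

Let $d=n=2$, $l=g=1$, $\psi_0=0$, $\bar u\equiv1$, $\varepsilon=1/20$ and
$$
A_i=A_L=\begin{pmatrix}-1&-1\\1&-\varepsilon\end{pmatrix},\qquad
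B_i=B_L=C=\begin{pmatrix}1\\0\end{pmatrix},\qquad
f=\begin{pmatrix}0\\1\end{pmatrix}.
$$
Take $\varphi_{12}(x)=\varphi_{21}(x)=x$, $L_{ij}=1$,
$\alpha_{12}=\alpha_{21}=\alpha>0$ and $\alpha_{ii}=0$. Then A1--A3 hold with
$\nu_i=0$, $\theta_i=1$. The characteristic polynomial of $A_L$ is
$D(s)=s^2+(1+\varepsilon)s+1+\varepsilon$. Its roots are not real, so
$\rho_*=(1+\varepsilon)/2$. Conditions \eqref{freq} hold because
$$
\chi(s)=\frac{s+\varepsilon}{D(s)},\qquad
\Re\chi(\ii\omega)=
\frac{\omega^2+\varepsilon(1+\varepsilon)}{|D(\ii\omega)|^2}.
$$

The matrix $H=I$ satisfies \eqref{LMI} for every $0<\rho<2\varepsilon$. Thus
Theorem~\ref{main} gives synchronization for all $\alpha<\varepsilon/2$. At
$\alpha=\varepsilon/2=1/40$ synchronization fails: for any leader trajectory,
$$
x_1=\bar x+f,\qquad x_2=\bar x-f,\qquad
\tau_1=\col(0,2),\qquad \tau_2=\col(0,0)
$$
is a solution. Indeed, $y_i=\bar y$, so the parameters do not move, and the
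right side of \eqref{err} is $\pm(A_Lf+B_L+2\alpha f)=0$. Consequently the
constant $4$ in \eqref{connect} cannot be replaced by a smaller one.

The same solution refutes the bound $\gamma_0$, whichever $H$ is chosen. The
equality in \eqref{LMI} forces $H=\operatorname{diag}(1,h)$. The inequality
forces $(h-1)^2<4\varepsilon h$, that is, $h+1/h<2.2$. Hence $\lambda_*<2$ and
$$
\gamma_0=\frac{\rho_*}{8\lambda_*}>\frac1{32}>\frac1{40}=\alpha .
$$
All hypotheses of \cite[Theorem~2]{FJ09} hold, as does A3, but \eqref{goal}
does not.

\subsection{Role of Assumption A3}

In the preceding network take $0<\alpha<\varepsilon/2$ and change
$\varphi_{12}(x)$ to $x+f$. If \eqref{goal} held, the second component of
$\dot z_1$ would tend to $\alpha\ne0$, which is incompatible with $z_1\to0$.
So the condition $\varphi_{ij}(0)=0$ cannot be omitted.

To see that boundedness of $\bar u$ cannot be omitted either, let $d=n=l=1$,
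$A_1=A_L=-1$, $B_1=B_L=C=g=1$, $\psi_0=0$ and $\Gamma_1=I$. Choose a smooth
function $\beta\colon[0,\infty)\to[0,\pi/2]$ with
$$
\beta(0)=0,\qquad \beta(m)=\pi/2\quad(m=1,2,\ldots),\qquad
\int_0^\infty\beta\,dt\le\frac18 .
$$
Put $\bar u=\dot\beta$, $\bar x(0)=x_1(0)=0$ and $\tau_1(0)=\col(0,2)$. Then
$\bar x(t)=\beta(t)-\int_0^te^{s-t}\beta(s)\,ds$, so $|\bar x|\le\pi/2$. With
$z=z_1$ and $e_1=\col(\mu,\eta)$ the equations are
$$
\dot z=-z+\mu(z+\bar x)+\eta\dot\beta,\qquad
\dot\mu=-z(z+\bar x),\qquad \dot\eta=-z\dot\beta .
$$
The function $z^2+\mu^2+\eta^2$ starts at $1$ and has derivative $-2z^2$. The
solution is therefore global, with $|z|,|\mu|\le1$, and
$$
\frac{d}{dt}(z\sin\beta+\eta\cos\beta)
=\bigl(-z+\mu(z+\bar x)\bigr)\sin\beta\ge-4\beta .
$$
Integration from $0$ to $m$ gives $z(m)\ge1/2$ for every $m\ge1$, so
\eqref{goal} fails.

\section{Conclusions}

Under the frequency conditions, monotonicity and Assumptions A1--A3, the
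controller of Fradkov and Junussov synchronizes the network and keeps its
parameters bounded whenever all weighted in-degrees are below
$\rho/(4\sqrt{\lambda_*})$. The whole network part of the proof is the
inequality $\rho E\le V_0+4aE$. The bound is independent of the number of nodes
and is exact in the two-node example, where the bound printed in \cite{FJ09}
fails.

\begin{thebibliography}{99}

\bibitem{Ioannou} P.~A. Ioannou, ``Decentralized adaptive control of
interconnected systems'', {\em IEEE Trans. Autom. Control}, Vol.~31(4), 1986.

\bibitem{GavelSiljak} D.~T. Gavel, D.~D. \v{S}iljak, ``Decentralized adaptive
control: structural conditions for stability'', {\em IEEE Trans. Autom.
Control}, Vol.~34(4), pp.~413--426, 1989.

\bibitem{FMN99} A.~L. Fradkov, I.~V. Miroshnik, V.~O. Nikiforov, {\em Nonlinear
and Adaptive Control of Complex Systems}, Dordrecht: Kluwer, 1999.

\bibitem{DF09} I.~A. Dzhunusov, A.~L. Fradkov, ``Adaptive synchronization of a
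network of interconnected nonlinear Lur'e systems'', {\em Automation and Remote
Control}, Vol.~70(7), pp.~1190--1205, 2009.

\bibitem{FJ09} A.~L. Fradkov, I.~A. Junussov, ``Decentralized adaptive
synchronization in nonlinear dynamical networks with nonidentical nodes'',
arXiv:0912.2285, 2009.

\bibitem{FJ13} A.~L. Fradkov, I.~A. Junussov, ``Decentralized adaptive
controller for synchronization of nonlinear dynamical heterogeneous networks'',
{\em Int. J. Adaptive Control and Signal Processing}, Vol.~27(9),
pp.~729--740, 2013.

\bibitem{FGS11} A.~L. Fradkov, G.~Grigoriev, A.~Selivanov, ``Decentralized
adaptive controller for synchronization of dynamical networks with delays and
bounded disturbances'', in {\em Proc. 50th IEEE Conf. Dec. Control and European
Control Conf.}, pp.~1110--1115, 2011.

\bibitem{SFF15} A.~Selivanov, A.~Fradkov, E.~Fridman, ``Passification-based
decentralized adaptive synchronization of dynamical networks with time-varying
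delays'', {\em J. Franklin Institute}, Vol.~352(1), pp.~52--72, 2015.

\bibitem{Fradkov90} A.~L. Fradkov, {\em Adaptive Control in Complex Systems},
Moscow: Nauka, 1990 (in Russian).

\bibitem{Parks} P.~C. Parks, ``Liapunov redesign of model reference adaptive
control systems'', {\em IEEE Trans. Autom. Control}, Vol.~11(3), pp.~362--367,
1966.

\bibitem{Vidyasagar} M.~Vidyasagar, {\em Input-Output Analysis of Large-Scale
Interconnected Systems}, Berlin: Springer, 1981.

\bibitem{Tyukin} I.~Tyukin, C.~van Leeuwen, ``Decentralized adaptation in
interconnected uncertain systems with nonlinear parametrization'',
arXiv:math/0606206, 2006.

\bibitem{Tao} G.~Tao, ``A simple alternative to the Barb\u{a}lat lemma'',
{\em IEEE Trans. Autom. Control}, Vol.~42(5), p.~698, 1997.

\bibitem{Rantzer} A.~Rantzer, ``On the Kalman--Yakubovich--Popov lemma'',
{\em Systems and Control Letters}, Vol.~28(1), pp.~7--10, 1996.

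\bibitem{BV03} V.~Balakrishnan, L.~Vandenberghe, ``Semidefinite programming
duality and linear time-invariant systems'', {\em IEEE Trans. Autom. Control},
Vol.~48(1), pp.~30--41, 2003.

\bibitem{VMR26} E.~Vladu, A.~Megretski, A.~Rantzer, ``On integral linear
constraints on convex cones'', arXiv:2604.01511, 2026.

\end{thebibliography}
\end{document}
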